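\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Short Convergence Proof for Multi-Resolution\\ Medium Access Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Hui, Guo and Berry that their
multi-resolution medium access control (MAC) protocols converge to a
collision-free schedule. The network is finite and static, the protocol
parameters are fixed, and each station has at least as many slots as any
neighborhood containing it has members. Convergence then holds for broadcast
on a line. On an arbitrary network it holds for broadcast and multicast,
provided that a collision-free schedule exists and the randomization parameter
is positive. In each case the proof takes a best reachable schedule and shows
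that, if it had a collision, moving one station would improve it.
\end{abstract}

\section{Introduction}

Stations sharing a wireless channel can avoid collisions by agreeing on a
periodic schedule. Hui, Guo and Berry \cite{HGB} proposed protocols that reach
such an agreement without a coordinator. Each station cuts the period into
slots at its own resolution, and repeatedly draws a slot according to votes
computed from the states of nearby stations. A parameter $\epsilon\ge0$ adds
randomness when the votes are split.

The subject of this paper is their main result, that the protocols converge
from every initial state. It appears in \cite{HGB} as Theorem~2 for
one-dimensional networks with $\epsilon=0$, as Theorem~5 for general networks
with $\epsilon>0$, and as Theorem~7 for multicast. Their proof of the general
case follows an approach of Leith and Clifford (see \cite{LC}). It passes a
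collision down a spanning tree in breadth-first order, gathers all stations in
the all-zero state, and then lets them jump together to a collision-free
schedule. We know of no other proof for these protocols.

The proof below examines a single transition, in which a single station moves.
Its ingredients have precedents. Measuring progress by agreement with a fixed
solution is the device of Papadimitriou \cite{P} and Sch\"oning \cite{S}.
Letting one agent move while the others happen to stay is the usual treatment
of learning with inertia \cite{Y}. The closest general result is that of
Duffy, Bordenave and Leith \cite{DBL}, whose decentralized solver almost surely
solves any satisfiable constraint problem. They bound the probability of a run
of many rounds towards a solution, which also gives a rate. No run has to be
followed here. Moreover, their solver is designed so that an unsatisfied
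variable can take every value. For the voting protocols this has to be proved,
and it can fail when $\epsilon=0$ or the slots are too coarse.

The paper makes three contributions:
\begin{enumerate}
\item Section~\ref{sec:1d} isolates the one fact about slots that is needed:
a collision in a neighborhood leaves a slot free there. This is a variant of
a count in \cite[proof of Theorem~2]{HGB}. It condenses the left-to-right
sweep of that proof to one step.
\item Section~\ref{sec:2d} deduces the general theorem in four sentences, with
no spanning tree, ordering, intermediate configuration or connectivity. It
also shows that $\epsilon=0$ suffices at the upper-bound resolution of
\cite{HGB}.
\item Sections~\ref{sec:mc} and~\ref{sec:ch} apply the same proof to multicast
and to broadcast on several channels.
\end{enumerate}

On a single channel we assume the lower bound on the resolution which
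\cite[Theorem~3]{HGB} presents as necessary for a collision-free schedule to
exist. We state it separately because existence does not in fact imply it.
Depending on how the word ``idle'' in the protocol is read, either the bound
can be omitted from the general theorem, or that theorem is false without it.
Both statements are proved in Section~\ref{sec:2d}. Convergence speed and
annealing are not considered.

\section{System Model}

The network is a finite undirected graph on a set $V$ of stations. Let $N_u$
consist of $u$ and its one-hop peers. We call the sets $N_u$, $u\in V$, the
\textit{groups}. Thus two stations share a group exactly when they are at most
two hops apart.

Identify a cycle with $[0,1)$. Station $v$ has a fixed integer
\textit{resolution} $l_v\ge0$, and its \textit{slots} are the $2^{l_v}$ equal
half-open intervals that partition $[0,1)$. They are labeled in order by the
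binary strings of length $l_v$. Any two slots, of any resolutions, are nested
or disjoint.

A \textit{configuration} $x$ assigns to each station $v$ one of its slots
$x_v$, called its state. Two distinct members of a group $B$ \textit{collide in
$B$} if their states overlap. A configuration is \textit{collision-free} if
this happens in no group. Each $v$ is then heard by all its peers for a
fraction $2^{-l_v}$ of the time, so the broadcast throughput is
\begin{equation}
\label{eq:rho}
\rho_{\mathrm{BC}}=\frac1{|V|}\sum_{v\in V}(|N_v|-1)\,2^{-l_v}.
\end{equation}

In each cycle the stations draw their next states independently, given the
current configuration. The configurations therefore form a finite Markov
chain. A configuration is \textit{reachable} from an initial one if it occurs
with positive probability after zero or more cycles. A protocol
\textit{converges} if, from every initial configuration, with probability one
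it arrives at a collision-free configuration and stays there.

\section{Broadcast in One-Dimensional Networks}
\label{sec:1d}

Everything before Theorem~\ref{thm:1d} holds in an arbitrary network.

\subsection{The number of states}

The lower bound of \cite[Theorem~3]{HGB}, which is also the resolution
prescribed for a line in \cite[Theorem~1]{HGB}, is the least one satisfying
\begin{equation}
\label{eq:low}
2^{l_v}\ge|B|\quad\text{for every group $B$ and every $v\in B$.}
\end{equation}
Call a slot \textit{free in} a set $B\subseteq V$ if it overlaps the state of
no member of $B$.

\begin{lem}
\label{lem:free}
Let every member of $B\subseteq V$ have at least $|B|$ slots. If the state of
$v\in B$ overlaps that of another member, then some slot of $v$ is free in $B$.
\end{lem}

\begin{IEEEproof}
Enlarge each state shorter than $x_v$ to the slot of $v$ containing it. The
members of $B$ now occupy $|B|$ intervals of length at most $1/|B|$, two of
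which overlap, so they do not cover $[0,1)$. Each interval is a union of slots
of $v$, so a whole slot of $v$ is missed.
\end{IEEEproof}

\subsection{The protocol and its convergence}

Fix $\epsilon\ge0$ and a function $f$ with $f(0)=0$ and $f(t)>0$ for $t>0$.
(In \cite{HGB}, $f$ is increasing; only positivity matters here.) Under
Protocol~1 of \cite{HGB}, station $v$ does the following in each cycle.
\begin{enumerate}
\item It takes one vote from each group $B$ containing it. If $v$ does not
collide in $B$, the vote goes to $x_v$. Otherwise it is divided equally among
the slots of $v$ that are idle in $B$ or contain a collision in $B$.
\item It sets $n_s$ to the total received by slot $s$. If at least two totals
are positive, it adds $\epsilon$ to every $n_s$.
\item It draws slot $s$ with probability proportional to $f(n_s)$.
\end{enumerate}
A free slot is certainly idle. Whether a slot that is only partly unused
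counts as idle is not specified in \cite{HGB}. Our results hold under both
readings unless we say otherwise.

Say that $v$ \textit{can move to} $s$ if, with positive probability, $v$ draws
$s$ while all other stations keep their states.

\begin{lem}
\label{lem:move}
Assume \eqref{eq:low}.
\begin{enumerate}
\item[(a)] Collision-free configurations are absorbing.
\item[(b)] If $v$ collides in $B$, it can move to any of its slots that is
free in $B$.
\item[(c)] If $v$ collides and $\epsilon>0$, it can move to any of its slots.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Without collisions, all votes go to current states, which gives (a). In either
case of step~1 the current state receives a share, so every station stays with
positive probability. By independence, $v$ can move to any slot whose total is
positive after step~2. This gives (b). In (c), Lemma~\ref{lem:free} provides a
slot free in the group where $v$ collides. Both this slot and $x_v$ receive
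votes, so step~2 makes every total positive.
\end{IEEEproof}

By (a), \textit{the protocol converges as soon as a collision-free
configuration is reachable from every initial one}. Indeed, by finiteness
there are then $T$ and $\delta>0$ such that, from any configuration,
absorption within $T$ cycles has probability at least $\delta$. A collision
remains after $kT$ cycles with probability at most $(1-\delta)^k$. In the
proofs below we therefore fix an arbitrary initial configuration and find a
reachable one that is collision-free.

In a \textit{one-dimensional} network the stations are numbered
$1,\dots,|V|$ from left to right, and any station between two peers is a peer
of both. Hence every group is a set of consecutive stations.

\begin{thm}[{\cite[Theorems 1 and 2]{HGB}}]
\label{thm:1d}
In a one-dimensional network satisfying \eqref{eq:low}, Protocol~1 converges
for every $\epsilon\ge0$. In particular, a collision-free configuration
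exists, and the final throughput is \eqref{eq:rho}.
\end{thm}

\begin{IEEEproof}
Take a reachable configuration with the longest initial segment $1,\dots,v-1$
in which no two stations collide, and suppose that $v\le|V|$. Of the groups
containing $v$, let $B$ extend farthest to the left. Then $B$ contains every
earlier station that shares a group with $v$, so $v$ collides in $B$. By
Lemmas~\ref{lem:free} and~\ref{lem:move}(b), $v$ can move to a slot free in
$B$. This lengthens the segment, a contradiction.
\end{IEEEproof}

\section{Broadcast in Arbitrary Networks}
\label{sec:2d}

\subsection{The number of states}

Theorem~5 of \cite{HGB} asks for a resolution fine enough to guarantee a
collision-free configuration. Theorem~3 there places such a resolution at or
above \eqref{eq:low}. The following example shows that this must be part of
the hypothesis if only free slots count as idle.

Take five mutually adjacent stations with resolutions $2,2,3,3,3$. The
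configuration $(00,01,100,101,110)$ is collision-free, although \eqref{eq:low}
fails. Now start from
\[
(00,\,00,\,010,\,100,\,110).
\]
The last three stations do not collide, so they stay. For the first two, each
of the slots $01$, $10$, $11$ is half occupied by a single station, so it is
not free and contains no collision. All their votes go to $00$, step~2 adds
nothing, and the collision lasts forever, whatever $\epsilon$ is.

As an example of a sufficiently fine resolution, \cite{HGB} offers the upper
bound of its Theorem~3. Let $U_v$ be the union of the groups containing $v$.
That bound is the least resolution satisfying
\begin{equation}
\label{eq:up}
2^{l_w}\ge|U_v|\quad\text{for every $v\in V$ and every $w\in U_v$.}
\end{equation}
Taking $w=v$ shows that \eqref{eq:up} implies \eqref{eq:low}.

\subsection{Convergence of the protocol}

We now prove the main theorem. The graph need not be connected or lie in the
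plane.

\begin{thm}[{\cite[Theorem 5]{HGB}}]
\label{thm:main}
Suppose that \eqref{eq:low} holds and a collision-free configuration exists.
Then Protocol~1 with $\epsilon>0$ converges. If partly unused slots count as
idle, \eqref{eq:low} may be omitted.
\end{thm}

\begin{IEEEproof}
Fix a collision-free configuration $y$. Take a reachable configuration $x$
that agrees with $y$ at as many stations as possible. If two stations collide
in $x$, then one of them, say $v$, has $x_v\ne y_v$. By
Lemma~\ref{lem:move}(c), $v$ can move to $y_v$, which contradicts the choice
of $x$.

For the last assertion, note that \eqref{eq:low} served only to find an idle
slot other than $x_v$ when $v$ collides in a group $B$. The states of the
members of $B$ have total length at most $1$, because they are disjoint in
$y$. Two of them overlap in $x$, so some point is uncovered. The slot of $v$
containing that point is not $x_v$, and it now counts as idle.
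\end{IEEEproof}

To complete the statement in \cite{HGB}, we check that its upper bound does
guarantee a collision-free configuration. The same step shows that the added
randomness is then unnecessary.

\begin{thm}
\label{thm:up}
If \eqref{eq:up} holds, Protocol~1 converges for every $\epsilon\ge0$. In
particular, a collision-free configuration exists.
\end{thm}

\begin{IEEEproof}
Take a reachable configuration with the fewest colliding pairs, and suppose
that $v$ collides in $B$. By Lemma~\ref{lem:free}, some slot of $v$ is free in
$U_v$, and hence in $B$. By Lemma~\ref{lem:move}(b), $v$ can move there. This
removes the collisions of $v$ and affects no other pair, a contradiction.
\end{IEEEproof}

\section{Extension to Multicast}
\label{sec:mc}

In multicast, station $v$ transmits on a set $M_v$ of its outgoing directed
links. Stations with $M_v=\emptyset$ need no slot and are left out of the
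configuration. Two directed links are \textit{link-peers} if one ends where
the other starts. Let $L[a]$ consist of link $a$ and its link-peers, and put
\[
I_a=\{v: M_v\cap L[a]\ne\emptyset\}.
\]
In \cite{HGB}, two stations must use disjoint slots when they use links at
most two link-peer steps apart, that is, when they lie in a common $I_a$.
Protocol~2 there lets $v$ take one vote, computed from the states in $I_a$ as
in step~1, for each $a\in\bigcup_{b\in M_v}L[b]$. Since the link-peer relation
is symmetric, these are exactly the links with $v\in I_a$.

Protocol~2 is therefore Protocol~1 with the sets $I_a$ as groups. For these
groups, the lower and upper bounds of \cite[Theorem~6]{HGB} are the least
resolutions satisfying \eqref{eq:low} and \eqref{eq:up}.

\begin{thm}[{cf.\ \cite[Theorem 7]{HGB}}]
Theorems~\ref{thm:main} and~\ref{thm:up} hold for multicast under Protocol~2,
with their hypotheses read for the groups $I_a$.
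\end{thm}

\begin{IEEEproof}
Their proofs, and those of the lemmas, use only that the groups are finitely
many sets which together contain every transmitting station.
\end{IEEEproof}

\section{Multi-Channel Networks}
\label{sec:ch}

With $K\ge2$ channels, a state consists of a channel and a slot. Two stations
with overlapping slots collide if they are one-hop peers, or if they are
two-hop peers on the same channel. Protocol~3 of \cite{HGB} changes the vote
of $N_u$ in two ways. Station $u$ is deemed to occupy every channel during its
slot, and a divided vote is spread over all $K$ channels of each slot that is
idle or contains a collision. No separate convergence theorem is stated for it
in \cite{HGB}.

\begin{thm}
For broadcast on $K\ge2$ channels, if a collision-free configuration exists,
then Protocol~3 with $\epsilon>0$ converges.
\end{thm}

\begin{IEEEproof}
As before, the current state receives a share of every vote, and all of it
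when the station does not collide. If $v$ collides with $w$, let $u=w$ when
they are peers, and otherwise let $u$ be a common peer. The vote of $N_u$ is
then divided, and reaches all $K\ge2$ channels of the current slot of $v$. So
step~2 makes every total positive. Thus parts (a) and (c) of
Lemma~\ref{lem:move} hold, and the first paragraph of the proof of
Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Conclusion}

Under the resolution bound \eqref{eq:low}, the convergence theorems of Hui,
Guo and Berry rest on two facts: every station may keep its state, and a
collision leaves a slot free. One move then improves any configuration with a
collision, under a score suited to the theorem at hand. The argument gives no
useful bound on the convergence time. It also needs a fixed $f$ and fixed
resolutions, so it does not cover the annealed and adaptive versions simulated
in \cite{HGB}.

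\end{document}
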